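\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\n}{^{(n)}}
\newcommand{\pms}{{\scriptscriptstyle \pm}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}_\pms}
\newcommand{\Qh}{\widehat{\mathbf{Q}}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\Bo}{\dot{\mathbb{B}}_d}

\title[Consistency of smoothed center-outward quantiles]{Smoothed Center-Outward Quantiles\\ and a Direct Proof of Their Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

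\begin{document}

\begin{abstract}
Beirlant, Buitendag, del Barrio, and Hallin (2019) estimate the center-outward quantile function of a distribution on $\R^d$ by the gradient of a log-sum-exp potential with smoothing parameter $\xi_n$. Their main theorem says that, if $\xi_n/\log n\to\infty$, this estimator converges almost surely, uniformly on compact subsets of the punctured unit ball, without any moment assumption. We give a short elementary proof. It compares the sample with the population quantiles of the gridpoints by means of one bounded Lipschitz test function, a truncated difference of Legendre transforms. No stability or uniqueness theorem for optimal transport is used, no subsequence is extracted, and convergence of the empirical potentials is not needed. A few more lines show that $\xi_n\to\infty$ already suffices for consistency.
\end{abstract}

\maketitle

\section{Introduction}

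Quantiles on the real line come from its order, which has no canonical analogue in $\R^d$ for $d>1$. Measure transportation supplies a substitute: a quantile function is the gradient of a convex function that carries a reference distribution to the distribution of interest (Chernozhukov et al.\ 2017; Hallin et al.\ 2021). Beirlant et al.\ (2019) build multivariate risk measures on a smooth estimator of this map, and justify them by a consistency result, their Theorem~2.2. The purpose of this paper is to prove that theorem, under the same assumptions, from the definition of a subgradient and textbook facts on weak convergence.

\subsection{Center-outward quantile functions}\label{secquant}

Let $\B$ be the open unit ball of $\R^d$ and put $\Bo:=\B\setminus\{\mathbf{0}\}$. The {\it spherical uniform} distribution $\U_d$ is the law of a uniform direction multiplied by an independent radius, uniform on $[0,1]$. It gives mass one to $\Bo$ and positive mass to each nonempty open subset of $\Bo$. Let $\mathcal{P}_d$ be the class of distributions on $\R^d$ having a density that is bounded away from zero and infinity on every bounded set.

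The {\it center-outward quantile function} of $\PP\in\mathcal{P}_d$ is the map $\Q$ defined (McCann 1995) by
\begin{equation}\label{defQ}
\Q=\nabla\Psi\ \text{ for a convex }\Psi:\B\to\R,\qquad \Q(\mathbf{U})\sim\PP\ \text{ when }\mathbf{U}\sim\U_d.
\end{equation}
It is single-valued and continuous on $\Bo$; see Theorem~1.1 of Figalli (2018), the case $d=1$ being classical. These facts concern the population only, and are what gives a meaning to $\Q(\uu)$ at every $\uu\in\Bo$.

On the empirical side, let $\X_1,\X_2,\ldots$ be i.i.d.\ with distribution $\PP$. For each $n$, take a grid $\uu_1,\ldots,\uu_n$ in the closed unit ball; dependence on $n$ is omitted from the notation. Write $\PP\n$ and $\U_d\n$ for the empirical distributions of $\X_1,\ldots,\X_n$ and of the grid. The grid may be random, may depend on the data, and may have repeated points. All that is assumed of it is the second of the two almost sure weak convergences
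\begin{equation}\label{weak}
\PP\n\longrightarrow_w\PP,\qquad \U_d\n\longrightarrow_w\U_d.
\end{equation}
The first always holds (Dudley 2004, Theorem~11.4.1). The gridpoints are labelled so as to minimize $\sum_{i}\|\X_i-\uu_i\|^2$, and the {\it empirical quantile function} sends $\uu_i$ to $\X_i$.

\subsection{Consistency proofs}

The proof of Beirlant et al.\ (2019) proceeds by compactness and identification of the limit. The empirical couplings are tight, their limit points have cyclically monotone support, and McCann's (1995) uniqueness theorem identifies them. Convergence of the potentials is then taken from the proof of Theorem~2.8 of del Barrio and Loubes (2019). That proof rests on compactness for graphical convergence, on the preservation of maximal monotonicity in the limit, and on the link between convergence of subdifferentials and convergence of convex functions. Finally, Theorem~25.7 of Rockafellar (1970) leads from potentials back to gradients. Segers (2022) obtains very general consistency results for unsmoothed maps through the Fell topology, again starting from uniqueness of the limiting coupling. Related Glivenko--Cantelli theorems are due to Chernozhukov et al.\ (2017), Hallin et al.\ (2021), and Ghosal and Sen (2022).

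A second line of work obtains quantitative stability by integrating the gap in the Fenchel--Young inequality: see Gigli (2011), Li and Nochetto (2021) and, closest to the present paper, Cazelles et al.\ (2026) and Ford (2026). The stability theorems of the last two papers give integrated error bounds for compactly supported distributions. Here the error is measured uniformly and $\PP$ need not have a mean, so the potentials need not be integrable.

We borrow the Fenchel--Young gap from this second line. The step from a small gap to a small error, by moving in the direction of the error, is also known; see Lemma~2.4 of Ford (2026). Our contribution is the way in which the gaps are shown to be small. Each one is bounded by an increment of a single Lipschitz function, the difference of two conjugate potentials. As the increments all have the same sign, this function can be truncated without creating any tail term, and weak convergence then applies to it directly. This has two antecedents. Comparing convex functions through the level sets of their difference is the idea of Aleksandrov's lemma, as used by McCann (1995), and truncation of non-integrable potentials is used by Schachermayer and Teichmann (2009) to prove optimality of transport plans.

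\subsection{Outline of the paper}

Section~2 recalls the estimator and contains the complete proof of its consistency (Theorem~\ref{main}). Section~3, which is not needed for that proof, weakens the condition on the smoothing parameter. Section~4 concludes.

\section{Smooth approximation and consistency}

\subsection{The smoothed empirical quantile function}

The optimal pairs $(\uu_i,\X_i)$ form a cyclically monotone set. Equivalently (Rockafellar 1966), there are constants $\lambda_1,\ldots,\lambda_n$ for which the functions
\[
\psi_i(\uu):=\langle\uu,\X_i\rangle-\lambda_i\qquad\text{and}\qquad\Psi_n:=\max_{1\le i\le n}\psi_i
\]
satisfy $\Psi_n(\uu_i)=\psi_i(\uu_i)$ for all $i$. In particular, $\X_i$ is a subgradient of $\Psi_n$ at $\uu_i$. Beirlant et al.\ (2019) select the $\lambda_i$ by a linear program; any choice with this property will do here. For $\xi>0$, their estimator is
\[
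\Qh_{n,\xi}:=\nabla\Psi_{n,\xi},\qquad\text{where}\qquad \Psi_{n,\xi}:=\frac1\xi\log\sum_{i=1}^n e^{\xi\psi_i}.
\]
The function $\Psi_{n,\xi}$ is smooth, and it is convex by H\"older's inequality. A sum of $n$ positive terms lies between its largest term and $n$ times that term, so
\begin{equation}\label{lse}
\Psi_n\le\Psi_{n,\xi}\le\Psi_n+\frac{\log n}{\xi}.
\end{equation}

\subsection{Fenchel--Young gaps and uniform convergence}

For $f=\Psi$ or $f=\Psi_n$, consider the Legendre transform over the ball,
\[
f^*(\x):=\sup_{\uu\in\B}\{\langle\uu,\x\rangle-f(\uu)\},\qquad\x\in\R^d.
\]
It is finite because $f$ has an affine minorant, and it is $1$-Lipschitz as a supremum of $1$-Lipschitz functions. If $\x$ is a subgradient of $f$ at $\uu\in\B$, the supremum is attained at $\uu$.

For each gridpoint $\uu_i\in\Bo$, put $\Y_i:=\Q(\uu_i)$ and define the {\it gap}
\begin{equation}\label{gap}
G_i:=\Psi_n(\uu_i)+\Psi_n^*(\Y_i)-\langle\uu_i,\Y_i\rangle\ \ge 0.
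\end{equation}
It measures how far $\Y_i$ is from being a subgradient of $\Psi_n$ at $\uu_i$: by the definition of $\Psi_n^*$,
\begin{equation}\label{subgrad}
\Psi_n(\uu_i)-\Psi_n(\uu)\le\langle\Y_i,\uu_i-\uu\rangle+G_i\qquad\text{for all }\uu\in\B.
\end{equation}

The next proposition finds gridpoints with small gap everywhere in $\Bo$. Besides the portmanteau theorem, it uses one standard fact (Dudley 2004, Theorem~11.3.3): if $\mu_n\to_w\mu$ are probability measures on $\R^d$, then $\int h\,d\mu_n\to\int h\,d\mu$ uniformly over any class of functions $h$ with a common bound and a common Lipschitz constant.

\begin{proposition}\label{propgap}
Suppose that \eqref{weak} holds, and let $A$ be an open ball with closure in $\Bo$. Then $A$ contains gridpoints for all large $n$, and $m_n:=\min\{G_i:\uu_i\in A\}\to0$.
\end{proposition}

\noindent\textbf{Proof.} The first claim holds since $\liminf_n\U_d\n(A)\ge\U_d(A)>0$. Likewise $\U_d\n(\Bo)\to1$, so only $o(n)$ gridpoints $\uu_i$ lie outside $\Bo$; for these, set $\Y_i:=\X_i$ and $G_i:=0$. The map $\Q$ is continuous on $\Bo$ and carries $\U_d$ to $\PP$. Hence the empirical distribution of $\Y_1,\ldots,\Y_n$ converges weakly to $\PP$, as does that of $\X_1,\ldots,\X_n$.

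Let $g_n:=\Psi_n^*-\Psi^*-c_n$, with the constant $c_n$ chosen so that $g_n(\mathbf{0})=0$. This function is $2$-Lipschitz. If $\uu_i\in\Bo$, the suprema defining $\Psi_n^*(\X_i)$ and $\Psi^*(\Y_i)$ are both attained at $\uu_i$, while $\Psi^*(\X_i)\ge\langle\uu_i,\X_i\rangle-\Psi(\uu_i)$. With \eqref{gap}, this gives
\[
g_n(\X_i)+c_n\ \le\ \Psi(\uu_i)-\Psi_n(\uu_i)\ =\ g_n(\Y_i)+c_n-G_i.
\]
Therefore
\begin{equation}\label{key}
g_n(\Y_i)-g_n(\X_i)\ge G_i\ge0,\qquad i=1,\ldots,n,
\end{equation}
the case $\uu_i\notin\Bo$ being trivial.

Put $L:=1+2\sup_A\|\Q\|<\infty$ and truncate: $h_n:=\max\{-L,\min\{g_n,L\}\}$. Truncation preserves order, so $h_n(\Y_i)\ge h_n(\X_i)$ for every $i$. If $\uu_i\in A$, then $|g_n(\Y_i)|\le L-1$, and \eqref{key} yields
\[
h_n(\Y_i)-h_n(\X_i)=\min\{g_n(\Y_i)-g_n(\X_i),\ g_n(\Y_i)+L\}\ge\min\{m_n,1\}.
\]
Averaging over $i$,
\[
\U_d\n(A)\,\min\{m_n,1\}\ \le\ \frac1n\sum_{i=1}^nh_n(\Y_i)-\frac1n\sum_{i=1}^nh_n(\X_i).
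\]
The $h_n$ are $2$-Lipschitz and bounded by $L$, so both averages on the right equal $\int h_n\,d\PP+o(1)$. Since $\liminf_n\U_d\n(A)>0$, it follows that $m_n\to0$. \qed\medskip

We can now prove Theorem~2.2 of Beirlant et al.\ (2019).

\begin{theorem}\label{main}
Let $\X_1,\X_2,\ldots$ be i.i.d.\ with distribution $\PP\in\mathcal{P}_d$, let the grids satisfy $\U_d\n\to_w\U_d$ almost surely, and let $\xi_n/\log n\to\infty$. Then
\begin{enumerate}
\item[\it (i)] $\sup_{\uu\in\B}|\Psi_{n,\xi_n}(\uu)-\Psi_n(\uu)|\to0$;
\item[\it (ii)] with probability one, for every compact $K\subset\B\setminus\{\mathbf{0}\}$,
\[
\sup_{\uu\in K}\|\Qh_{n,\xi_n}(\uu)-\Q(\uu)\|\to0.
\]
On the same event, $\Qh_{n,\xi_n}$ thus converges to $\Q$ at every point of $\B\setminus\{\mathbf{0}\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Part {\it (i)} follows from \eqref{lse}. For part {\it (ii)}, fix an outcome for which \eqref{weak} holds, a compact $K\subset\Bo$, and $\eta>0$. Write $K_t$ for the set of points at distance at most $t$ from $K$. Choose $r>0$ so small that $K_{3r}\subset\Bo$ and
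\begin{equation}\label{modulus}
\|\Q(\vv)-\Q(\uu)\|\le\eta\qquad\text{whenever }\uu\in K\text{ and }\|\vv-\uu\|\le3r.
\end{equation}
Cover $K_{2r}$ by finitely many open balls of diameter $r$ centered in $K_{2r}$. For all large $n$, we have $(\log n)/\xi_n\le r\eta$ and, by Proposition~\ref{propgap}, each of these balls contains a gridpoint with gap at most $r\eta$.

Take such an $n$ and any $\uu\in K$. Let $\D:=\Qh_{n,\xi_n}(\uu)-\Q(\uu)$ and write $\D=\|\D\|\ee$ with $\|\ee\|=1$. Since $\uu+2r\ee\in K_{2r}$, there is a gridpoint $\uu_i$ within distance $r$ of $\uu+2r\ee$ such that $G_i\le r\eta$. It satisfies $\langle\ee,\uu_i-\uu\rangle\ge r$ and $\|\uu_i-\uu\|\le3r$. By \eqref{lse} and \eqref{subgrad},
\begin{equation}\label{incr}
\Psi_{n,\xi_n}(\uu_i)-\Psi_{n,\xi_n}(\uu)\le\langle\Y_i,\uu_i-\uu\rangle+2r\eta.
\end{equation}
By convexity, the left-hand side is at least $\langle\Qh_{n,\xi_n}(\uu),\uu_i-\uu\rangle$. Subtracting $\langle\Q(\uu),\uu_i-\uu\rangle$ and using \eqref{modulus}, we obtain
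\[
r\|\D\|\le\langle\D,\uu_i-\uu\rangle\le\langle\Q(\uu_i)-\Q(\uu),\uu_i-\uu\rangle+2r\eta\le5r\eta.
\]
Thus $\sup_K\|\Qh_{n,\xi_n}-\Q\|\le5\eta$ for all large $n$. \qed\medskip

Note that Figalli's regularity theorem is needed only to know where $\Psi$ is differentiable. For an arbitrary distribution $\PP$, take $\Psi$ as in \eqref{defQ} and let $\Q(\uu)$ be its subgradient of least norm at $\uu$. This map is locally bounded on $\B$ and is continuous at each point of differentiability of $\Psi$, hence $\U_d$-almost everywhere (Rockafellar 1970, Sections~24 and~25). With $\B$ in place of $\Bo$, the two proofs above then give uniform convergence on every compact set of such points.

\section{Slowly growing smoothing parameters}

The term $(\log n)/\xi$ in \eqref{lse} counts the summands of $\Psi_{n,\xi}$. Locally, however, a positive fraction of the $\psi_j$ are close to their maximum. The term therefore acts as an additive constant, which does not affect the gradient.

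\begin{proposition}\label{slow}
Part {\it (ii)} of Theorem~\ref{main} holds for every sequence $\xi_n\to\infty$.
\end{proposition}

\noindent\textbf{Proof.} Keep the notation of the preceding proof. The bound $(\log n)/\xi_n\le r\eta$ served only to obtain \eqref{incr}, which we now derive without it.

Let $s:=r\eta/4$, and cover the compact set $\Q(K_{3r})$ by finitely many open balls of diameter $s$. Each has positive $\PP$-probability. By \eqref{weak}, there is a $c\in(0,1)$ such that, for all large $n$, each contains at least $cn$ observations. In particular, since $\uu_i\in K_{3r}$, at least $cn$ indices $j$ satisfy $\|\X_j-\Y_i\|\le s$.

By continuity, the supremum defining $\Psi_n^*$ may be taken over the closed ball, which contains the grid. Hence $\Psi_n^*(\X_j)=\langle\uu_j,\X_j\rangle-\Psi_n(\uu_j)=\lambda_j$ for all $j$. The map $\x\mapsto\langle\uu,\x\rangle-\Psi_n^*(\x)$ is $2$-Lipschitz and equals $\psi_j(\uu)$ at $\X_j$. Keeping in $\Psi_{n,\xi_n}(\uu)$ only the indices just found, we get
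\[
\Psi_{n,\xi_n}(\uu)\ge\langle\uu,\Y_i\rangle-\Psi_n^*(\Y_i)-2s+\frac{\log(cn)}{\xi_n}.
\]
Subtract this from the upper bound \eqref{lse} at $\uu_i$. The terms in $\log n$ cancel, and \eqref{gap} gives
\[
\Psi_{n,\xi_n}(\uu_i)-\Psi_{n,\xi_n}(\uu)\le\langle\Y_i,\uu_i-\uu\rangle+G_i+2s+\frac{\log(1/c)}{\xi_n}.
\]
As $G_i+2s\le3r\eta/2$, inequality \eqref{incr} holds once $\log(1/c)/\xi_n\le r\eta/2$. This is the case for all large $n$, independently of $\uu\in K$. \qed

\section{Conclusion}

The consistency of smoothed center-outward quantiles comes down to inequality \eqref{key}. One Lipschitz function is at least as large at each $\Q(\uu_i)$ as at the matched observation $\X_i$, although the two sets of points have the same limiting distribution. Most increments must then be small, and convexity turns this into uniform convergence. Since truncation preserves the sign of the increments, the heavy-tailed distributions of interest in risk measurement need no separate treatment.

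\section*{Bibliography}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.

Cazelles, E., Pauwels, E., and Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. {\it Annals of Statistics}, 45, 223--256.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. {\it Annals of Probability}, 47, 926--951.

Dudley, R.M. (2004). {\it Real Analysis and Probability}. Cambridge University Press.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. {\it Nonlinear Analysis}, 177, 413--421.

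Ford, W. (2026). Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

Ghosal, P. and Sen, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. {\it Annals of Statistics}, 50, 1012--1037.

Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. {\it Proceedings of the Edinburgh Mathematical Society}, 54, 401--409.

Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. {\it Annals of Statistics}, 49, 1139--1165.

Li, W. and Nochetto, R.H. (2021). Quantitative stability and error estimates for optimal transport plans. {\it IMA Journal of Numerical Analysis}, 41, 1941--1965.

McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. {\it Duke Mathematical Journal}, 80, 309--323.

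Rockafellar, R.T. (1966). Characterization of the subdifferentials of convex functions. {\it Pacific Journal of Mathematics}, 17, 497--510.

Rockafellar, R.T. (1970). {\it Convex Analysis}. Princeton University Press.

Schachermayer, W. and Teichmann, J. (2009). Characterization of optimal transport plans for the Monge--Kantorovich problem. {\it Proceedings of the American Mathematical Society}, 137, 519--529.

Segers, J. (2022). Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.

\endgroup

\end{document}
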